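# On-Device Spectral Vertex Sparsifiers for Public-Private Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the on-device public-private model, a server that knows a public graph sends one short message to each user. A user then computes from her own message and those of her private contacts. We show that such messages can describe the whole electrical network that the public graph induces on the contacts.

For every undirected $n$-node graph with integer weights at most $W$, randomized polynomial-time preprocessing assigns each node a message of $\mathrm{poly}(\varepsilon^{-1}\log(nW))$ bits. For any set $S$ chosen independently of the server's coins, with high probability the messages of $S$ alone yield a $(1\pm\varepsilon)$-spectral approximation of the Schur complement of the Laplacian onto $S$. Decoding takes $|S|\cdot\mathrm{poly}(\varepsilon^{-1}\log(nW))$ time. The message length does not depend on $|S|$; to our knowledge, earlier techniques need length linear in $|S|$.

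As a consequence, a device can approximate effective resistances among its contacts after inserting arbitrary private edges between them. It can also approximate Laplacian-regularized objectives with a private nonnegative loss on the contacts. The server learns nothing private.

## 1 INTRODUCTION

Social recommendations depend on how a user's contacts are related to one another, and these relations mostly pass through people the user does not know. The server sees the public network but should not see the contact list. The phone sees the contact list but cannot store the network.

Suppose a user has privately rated some of her contacts and wants to extend the ratings to the others. A standard method [24] chooses scores that fit her ratings and vary little along the edges of the social graph. This optimization involves every node of the public graph. Its effect on a set $S$ of contacts is captured exactly by one weighted graph on $S$, the *Schur complement*. The same graph determines all effective resistances among the contacts, before and after private edges are added. A spectral approximation of it is called a *spectral vertex sparsifier*.

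Epasto, Esfandiari and Mirrokni [9] introduced a model for such computations, in which a device sees only the short messages that the server sent to it and to its contacts. They gave algorithms for sampling, heavy hitters and clustering. They also observed that the centralized public-private algorithms for node similarities [5] do not carry over, because these need unrestricted access to the server's data.

For Schur complements the natural attempt is to project the resistance embedding of the nodes to low dimension [19]. This handles pairs of nodes with short messages, and it handles $k$ nodes in dimension $O((k+\log n)/\varepsilon^2)$ [18]. It cannot work in dimension below $k-1$, the rank of the Schur complement. Since the server does not know the size of any contact list, it would have to provide for the largest one.

In this paper we remove the dependence on $k$. For undirected graphs with polynomially bounded integer weights and constant $\varepsilon$, polylogarithmic messages suffice for contact sets of every size, and the device runs in nearly linear time. The guarantee holds with high probability for each set fixed in advance, and therefore for all users at once.

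Section 2 describes the model. Section 3 states and proves our results, ending with two lower bounds. Section 4 discusses related work, and Section 5 concludes.

## 2 ON-DEVICE PUBLIC-PRIVATE MODEL OF COMPUTATION

**On-device model.** The public graph $G=(V,E,w)$ is undirected, has $n$ nodes, and has integer weights in $[1,W]$. We assume it is connected; otherwise each component is treated separately. User $u$ has a set $S_u$ consisting of herself and her private contacts. Her private graph $G_u$ is any graph on $S_u$ with integer weights in $[1,W]$. In $G\cup G_u$ the weights of parallel edges add.

**The protocol.** As in [9], the server reads $G$ and sends a message $\sigma_v$ to each node $v$. User $u$ obtains $\sigma_v$ from each contact $v$ and computes locally. The server receives nothing, and the messages depend only on $G$ and the server's coins. Thus privacy is unconditional, and only accuracy is probabilistic.

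**Notation.** Fix $\varepsilon\in(0,1/2)$ and let $N=\max\{nW/\varepsilon,N_0\}$ for a large constant $N_0$. The notation $\tilde O(\cdot)$ hides factors polynomial in $\varepsilon^{-1}\log N$. "With high probability" (w.h.p.) means with probability $1-N^{-c}$, for any constant $c$ fixed in advance.

Let $L$ be the Laplacian of $G$, and let $R(u,v)=(e_u-e_v)^\top L^+(e_u-e_v)\le n$ be the effective resistance. The Schur complement $\mathrm{SC}(S)$ is the Laplacian on $S$ given by
$$x^\top \mathrm{SC}(S)\,x=\min\{y^\top Ly:\ y\in\mathbb R^V,\ y|_S=x\}.$$
It has the same effective resistances as $G$. We pad matrices indexed by $S$ with zeros. Evaluating at the minimizer $y$ shows that, for symmetric $A$ supported on $S\times S$,
$$-\eta L\preceq A\preceq\eta L\quad\Longrightarrow\quad-\eta\,\mathrm{SC}(S)\preceq A\preceq\eta\,\mathrm{SC}(S).\tag{1}$$

## 3 ALGORITHMIC RESULTS FOR THE ON-DEVICE MODEL

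### 3.1 Problems addressed

**Theorem 1.** *There is a randomized algorithm that, given $G$ and $\varepsilon$, computes in time $\mathrm{poly}(n,\log W,1/\varepsilon)$ messages $(\sigma_v)_{v\in V}$ of $\tilde O(1)$ bits each. There is a randomized decoder that, given only $(\sigma_v)_{v\in S}$, outputs in time $\tilde O(|S|)$ a weighted graph $H$ on $S$. For every fixed $S\subseteq V$, w.h.p.*
$$(1-\varepsilon)\,\mathrm{SC}(S)\preceq L_H\preceq(1+\varepsilon)\,\mathrm{SC}(S).$$

**Corollary 2.** *Suppose the sets $S_u$ are independent of the server's coins. With $\tilde O(1)$-bit messages, w.h.p. every user $u$ can determine the following within a factor $1\pm O(\varepsilon)$:*

1. *the effective resistance in $G\cup G_u$ between any two nodes of $S_u$;*
2. *the value $\inf_{y\in\mathbb R^V}\big(y^\top L_{G\cup G_u}\,y+\phi(y|_{S_u})\big)$, for any private loss $\phi\ge0$, by solving the same problem on the graph $H\cup G_u$;*
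3. *the logarithm of the ratio between the weighted spanning-tree counts of $G\cup G_u$ and $G$.*

*Proof.* Private edges involve only coordinates in $S_u$, so the Schur complement of $G\cup G_u$ is $\mathrm{SC}(S_u)+L_{G_u}$. The matrix $L_H+L_{G_u}$ approximates it spectrally, which gives items 1 and 2.

By the matrix-tree theorem, item 3 equals $\sum_i\log(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\mathrm{SC}(S_u)^+L_{G_u}$. Using $L_H$ changes each $\lambda_i$, and hence each summand, by a factor $1\pm O(\varepsilon)$. ∎

Storing all messages on one machine also gives a data structure of size $\tilde O(n)$. For any fixed pair of nodes and any fixed $k\ge1$ inserted edges, it returns their approximate effective resistance w.h.p. in time $\tilde O(k)$, using a Laplacian solver [20].

### 3.2 General algorithmic approach

The edges of $\mathrm{SC}(S)$ correspond to random walks between consecutive visits to $S$. One would like to sample walks in advance and let each node record its visits. This fails because some nodes are visited too often. A single walk may return to a node many times, as on a path. Many different walks may also need the same node, as at the center of a star.

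We remove the first difficulty by reducing to Markov chains that rarely return. We remove the second by letting many walks share stored segments.

**Tame chains.** A *chain* consists of nonnegative $V\times V$ matrices $p_{\rm red},p_{\rm blue}$, whose sum has row sums at most one, and a rate $\rho(v)$ for each node. From $a$ it takes a step of color $c$ to $b$ with probability $p_c(a,b)$, and it dies with the remaining probability. The rates are powers of two in $[N^{-O(1)},N^{O(1)}]$, and $\rho(a)p_c(a,b)=\rho(b)p_c(b,a)$.

A path $\omega$ is a sequence of colored steps, and it is *trivial* if it has none. Write $\omega^-,\omega^+$ for its first and last node and $p(\omega)$ for the product of its step probabilities. The weight $\pi(\omega)=\rho(\omega^-)p(\omega)$ is invariant under reversal.

A *$U$-path* is a nontrivial path with both ends in $U$ and no interior node in $U$. Put
$$\mathrm{All}(U)=\tfrac12\sum_{U\text{-paths }\omega}\pi(\omega)\,(e_{\omega^-}-e_{\omega^+})(e_{\omega^-}-e_{\omega^+})^\top .$$
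Let $\mathrm{Red}(U)$ be the same sum over the $U$-paths that contain a red step. For an integer $\Lambda$, the chain is *$\Lambda$-tame* if:

- **(T1)** started at any $v$, it visits $v$ at most $\Lambda$ times in expectation;
- **(T2)** some map $o:V\to V$, constant along steps of positive probability, satisfies $R(v,o(v))\le\Lambda/\rho(v)$ for all $v$;
- **(T3)** $\mathrm{All}(U)\preceq L$ for every $U\subseteq V$.

**Lemma 3.** *There are $h=O(\log N)$, $\Lambda=\tilde O(1)$, and distributions $\mathcal D_0,\dots,\mathcal D_{h-1}$ on $\Lambda$-tame chains, samplable in polynomial time, such that for every $S$,*
$$(1-\tfrac\varepsilon2)\,\mathrm{SC}(S)\preceq\sum_{i<h}\mathbb E_{\mathcal D_i}\mathrm{Red}(S)\preceq(1+\tfrac\varepsilon2)\,\mathrm{SC}(S).$$

**Lemma 4.** *Let $\Lambda,1/\eta=\tilde O(1)$ with $0<\eta<1$. Given a $\Lambda$-tame chain, one can compute in randomized polynomial time messages of $\tilde O(1)$ bits with the following property. From the messages of any fixed $S$, a decoder outputs in time $\tilde O(|S|)$ a graph $H$ on $S$ such that w.h.p. $-\eta L\preceq L_H-\mathrm{Red}(S)\preceq\eta L$.*

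> **Algorithm 1: General algorithm.** Let $\eta=\varepsilon/(4h)$ and $m=\Theta(\eta^{-2}\log N)$.
>
> **Preprocessing on the server**
> 1. For each $i<h$, draw $m$ independent chains from $\mathcal D_i$.
> 2. Let $\sigma_v$ consist of the messages of Lemma 4 for these $hm$ chains.
>
> **Query on the device**
>
> 3. Decode one graph for each chain.
> 4. Output the sum of these graphs divided by $m$.

We use the following form of the matrix Bernstein inequality [22] throughout. Here $\mathbb E[Y;\mathcal A]$ means $\mathbb E[Y\mathbf 1_{\mathcal A}]$.

**Lemma 5.** *Let $Y_i$ be independent positive semidefinite (PSD) matrices of order at most $n$, with $\|\sum_i\mathbb EY_i\|\le4$. Let $0<2r\le\xi\le1$ and $q=\sum_i\mathbb E[\|Y_i\|;\|Y_i\|>r]$. Then*
$$\Pr\Big[\big\|\textstyle\sum_i(Y_i-\mathbb EY_i)\big\|>\xi\Big]\le 2n\,e^{-\xi^2/(40r)}+q/r .$$

*Proof.* We may assume $q\le r$. Replace each $Y_i$ of norm above $r$ by zero. This changes the sum with probability at most $q/r$, and it changes the mean by at most $q\le\xi/2$. The new centered summands have norm at most $r$ and total variance at most $4r$. Matrix Bernstein bounds the probability of a deviation $s=\xi/2$ by $2n\exp(-\frac{s^2/2}{4r+rs/3})$. ∎

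The bound is linear in $q$. We may therefore apply it conditionally and then average over the conditioning.

*Proof of Theorem 1.* By (T3), $0\preceq\mathrm{Red}(S)\preceq L$. Conjugate by $L^{+/2}$ and apply Lemma 5 with $r=1/m$. For each $i$, the average of the $m$ sampled matrices $\mathrm{Red}(S)$ is then w.h.p. within $\pm\eta L$ of its mean. Decoding adds another $\pm\eta L$. The total error is $\pm2h\eta L=\pm\frac\varepsilon2L$. Now apply (1) and Lemma 3. ∎

### 3.3 Reduction to tame chains

Let $X$ be the continuous-time walk that crosses each edge $ab$ at rate $w(a,b)$. Let $\zeta_t$ be an independent exponential time of mean $t$.

Started at $v$, the position $X_{\zeta_t}$ is distributed as row $v$ of $K_t=(I+tL)^{-1}$. The time spent at $v$ before $\zeta_t$ is exponential with mean $g_t(v)=tK_t(v,v)$. The spectral theorem gives $g_t\le g_{2t}\le2g_t$. Let $d_t(u,v)$ be the total variation distance between rows $u$ and $v$ of $K_t$.

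Given positive rates $\rho$, the walk leaves a *mark* at its current node $v$ at rate $\rho(v)$. Let $\tau_U$ be the time of the first mark in $U$.

**Lemma 6.** *(a) If $d_t(u,v)\le\frac12$, then $R(u,v)\le16\max\{g_t(u),g_t(v)\}$.*

*(b) $d_t(u,v)\le\Pr_v[X\text{ does not hit }u\text{ before }\zeta_t]$.*

*(c) If $\rho(u)g_t(u)\ge1/\delta$, then $\Pr_u[\zeta_t<\tau_{\{u\}}]\le\delta$ and $\mathbb E_u\max_{s\le\tau_{\{u\}}}d_t(u,X_s)\le2\sqrt\delta$.*

*Proof.* (a) Let $y\in[0,1]^V$ be the voltage with $y(u)=1$ and $y(v)=0$, so that $y^\top Ly=1/R(u,v)$. We have $I-K_t=tK_tL$ and $t^2K_tLK_t\preceq tK_t$. By Cauchy–Schwarz, $|y(z)-K_ty(z)|^2\le g_t(z)/R(u,v)$ for every $z$. Also $K_ty(u)-K_ty(v)\le d_t(u,v)\le\frac12$. Hence $\frac12\le(\sqrt{g_t(u)}+\sqrt{g_t(v)})/\sqrt{R(u,v)}$.

(b) Conditioned on hitting $u$ before $\zeta_t$, the position $X_{\zeta_t}$ has the law of row $u$, because $\zeta_t$ is memoryless.

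(c) The probability equals $1/(1+\rho(u)g_t(u))\le\delta$. If the walk reaches distance $r$ from $u$ before $\tau_{\{u\}}$, then by (b) the event $\zeta_t<\tau_{\{u\}}$ has conditional probability at least $r$. So the maximum is at least $r$ with probability at most $\min\{1,\delta/r\}\le\sqrt{\delta/r}$. Integrate over $r\in[0,1]$. ∎

Fix $S$ and $x\in\mathbb R^S$, and put $\mathcal E=x^\top\mathrm{SC}(S)x$. An *excursion* is a trajectory $\gamma$ that starts with a jump out of a node $\gamma^-\in S$ and ends at the next arrival in $S$, at a node $\gamma^+$. For a function $\beta$ on trajectories, define
$$F(\beta)=\tfrac12\sum_{u\in S}\sum_{a}w(u,a)\,\mathbb E\big[\beta(\gamma)\,(x(\gamma^+)-x(u))^2\ \big|\ \gamma\text{ starts with the jump }u\to a\big].$$
The standard random-walk description of the Schur complement is the identity $F(1)=\mathcal E$.

Let $\mu=\sum_{u\in S}\rho(u)\Pr_u$, viewed as a measure on trajectories $X[0,\tau_S]$. Put $\Delta=x(X_{\tau_S})-x(X_0)$.

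Call $\beta$ a *cost* if it takes values in $[0,1]$, is invariant under time reversal, does not increase on passing to a sub-trajectory, and is subadditive under concatenation. The next lemma shows that a cost which is usually small can be measured between consecutive marks instead of consecutive visits.

**Lemma 7.** *Let $0<\theta<1$. If a cost $\beta$ satisfies $\mathbb E_u\beta(X[0,\tau_S])\le\theta^3$ for all $u\in S$, then*
$$\Big|F(\beta)-\tfrac12\int\beta\,\Delta^2\,d\mu\Big|=O(\theta)\,\mathcal E .$$

*Proof.* A trajectory through $v_0,\dots,v_r$ has $\mu$-density $\rho(v_0)\rho(v_r)\prod_lw(v_{l-1},v_l)$ times one exponential factor for each holding time. So $\mu$ is invariant under reversal.

Let $\rho_S$ be the diagonal matrix of the rates on $S$. The $\mu$-integral of the time spent at any node is $1$, since $(L+\rho_S)^{-1}\rho_S\mathbf 1=\mathbf 1$.

Write a trajectory as sojourns $0,\dots,k$ at nodes $u_0,\dots,u_k\in S$, separated by excursions $\gamma_1,\dots,\gamma_k$. Put $\Delta_l=x(u_l)-x(u_{l-1})$. By the occupation identity above,
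$$\int\sum_l\beta(\gamma_l)\Delta_l^2\,d\mu=2F(\beta),\qquad\int\sum_l\Delta_l^2\,d\mu=2\mathcal E.\tag{2}$$

We also need the maximal inequality
$$\int\max_l\,(x(u_l)-x(u_0))^2\,d\mu\le18\,\mathcal E.\tag{3}$$
It follows from the forward–backward decomposition of Lyons and Zheng [16]. Watch $X$ only in $S$, running the clock at speed $\rho(u)$ at $u$. This gives a process $Y$ that is reversible for $\rho$ and is stopped at an independent exponential time $T$ of mean one.

Given $T$, let $A$ and $\hat A$ be the Dynkin martingales of $x(Y_s)$ and $x(Y_{T-s})$. Then
$$2(x(Y_s)-x(Y_0))=A_s-\hat A_T+\hat A_{T-s}.$$
Under the initial measure $\rho$, both $A_T$ and $\hat A_T$ have squared $L^2$ norm $2T\mathcal E$. Doob's inequality gives (3).

Call sojourn $l$ *early* if the trajectory from the beginning of that sojourn onward has cost above $\theta$. Call it *late* if the trajectory up to the end of that sojourn has cost above $\theta$. Early sojourns form a prefix, and late ones form a suffix. With empty maxima equal to zero, define
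$$Z_+=\max_{l\text{ early}}|x(u_l)-x(u_0)|,\qquad Z_-=\max_{l\text{ late}}|x(u_l)-x(u_k)|,\qquad Z=Z_++Z_-,$$
$$U=\sum_l\Delta_l^2\,\mathbf 1[\,l\text{ is early or }l-1\text{ is late}\,].$$

Given the past, a sojourn that has just begun is early with probability at most $\theta^2$, by Markov's inequality. If $Z_+\ge\lambda>0$, then the first sojourn with $|x(u_l)-x(u_0)|\ge\lambda$ is early. So (3) gives $\int Z_+^2\,d\mu\le18\theta^2\mathcal E$. Using reversal and (2) as well,
$$\int Z^2\,d\mu\le72\,\theta^2\mathcal E,\qquad\int U\,d\mu\le4\,\theta^2\mathcal E.\tag{4}$$

We claim that on every trajectory, with $\beta$ denoting its total cost,
$$\Big|\beta\Delta^2-\sum_l\beta(\gamma_l)\Delta_l^2\Big|\le2\theta\Big(\Delta^2+\sum_l\Delta_l^2\Big)+U+Z^2+2Z|\Delta|.\tag{5}$$
If some sojourn is neither early nor late, then $\beta\le2\theta$ and (5) holds. Otherwise let $0,\dots,i-1$ be the early sojourns. Then $i,\dots,k$ are late, and $U$ counts every excursion except possibly $\gamma_i$. There are two cases.

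- Suppose $i=0$, or $i=k+1$, or sojourn $i-1$ is late. Then $|\Delta|\le Z$ and $U$ counts every excursion, so (5) holds.
- Otherwise $i-1$ is not late and $i$ is not early. Then $0\le\beta-\beta(\gamma_i)\le2\theta$ and $|\Delta-\Delta_i|\le Z$, which again gives (5).

Integrate (5) using (2), (3), (4) and Cauchy–Schwarz. ∎

*Proof of Lemma 3.* We use random low-diameter partitions [2, 3]. For any metric on $n$ points, one can sample in polynomial time a partition into clusters of diameter at most $\frac12$ that splits each ball of radius $r$ with probability $O(r\log n)$.

Let $t_i=2^i/(8nW)$, and let $h$ be minimal with $t_h\ge N^4$. For $0\le i\le h$, draw such a partition $\Pi_i$ for the metric $d_{t_i}$. A *break of rank $i$* is either a jump between two clusters of $\Pi_i$ or a tick of an independent Poisson clock. This clock has rate $1/t_i-1/t_{i+1}$ for $i<h$, and rate $1/t_h$ for $i=h$. Thus ticks of rank at least $i$ have total rate $1/t_i$.

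Let $\beta_i$ of a trajectory be the probability, over partitions and clocks, that it contains a break of rank at least $i$. Each $\beta_i$ is a cost.

*The extreme scales.* Since $K_{t_0}(v,v)\ge\frac89$, distinct nodes are at $d_{t_0}$-distance at least $\frac79$. So $\Pi_0$ consists of singletons, and $F(\beta_0)=\mathcal E$.

Expected hitting times of $X$ are at most $n\max R\le n^2$. By Lemma 6(b), $\Pi_h$ has more than one cluster with probability $O(n^2\log n/t_h)$. Moreover, the total duration of a trajectory has $\mu$-integral $n$, and each $\Delta_l^2$ is at most $n\mathcal E$. By (2),
$$F(\beta_h)=O(n^2\log n/t_h)\,\mathcal E\le\varepsilon\mathcal E/4 .$$

*The intermediate scales.* Let $\theta=c_1\varepsilon/h$ and $\sqrt\delta=c_1\theta^3/(h\log N)$, for a small constant $c_1$. Let $\rho_i(v)$ be the power of two with $1/\delta\le\rho_i(v)g_{t_i}(v)<2/\delta$. Let $\mu_i$ be the measure $\mu$ for these rates.

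Lemma 6(c) applies with the rates $\rho_i$ at every scale $t_k\ge t_i$. Hence, for $u\in S$,
$$\mathbb E_u\beta_{i+1}(X[0,\tau_S])\le\mathbb E_u\beta_i(X[0,\tau_{\{u\}}])\le\delta+O(h\sqrt\delta\log n)\le\theta^3 .$$
Apply Lemma 7 to $\beta_i$ and to $\beta_{i+1}$, both with the rates $\rho_i$, and telescope:
$$\sum_{i<h}\tfrac12\int(\beta_i-\beta_{i+1})\Delta^2\,d\mu_i=F(\beta_0)-F(\beta_h)\pm O(h\theta)\,\mathcal E=(1\pm\tfrac\varepsilon2)\,\mathcal E.\tag{6}$$

*The chains.* To sample from $\mathcal D_i$, draw the partitions and use the rates $\rho_i$. One step runs $X$ until its next mark. The chain dies if a break of rank above $i$ occurs first. A surviving step is red if it contains a break of rank $i$, and blue otherwise. Since $\beta_i-\beta_{i+1}$ is the probability that the highest break has rank exactly $i$, the $i$-th term of (6) equals $\mathbb E\,x^\top\mathrm{Red}(S)x$.

Let $L^{(k)}$ be $L$ with the off-diagonal entries of all edges cut by $\Pi_k,\dots,\Pi_h$ set to zero. The matrix
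$$(L^{(k)}+I/t_k+\operatorname{diag}\rho_i)^{-1}\operatorname{diag}\rho_i$$
equals $p_{\rm blue}$ for $k=i$, and $p_{\rm red}+p_{\rm blue}$ for $k=i+1$. So the chain is reversible and computable in polynomial time. The rates lie in $[N^{-O(1)},N^{O(1)}]$ because $\frac89t_0\le g_{t_i}\le t_h$.

It remains to check tameness with $\Lambda=\lceil64/\delta\rceil$.

- **(T1)** The expected number of visits to $v$ is at most $1+\rho_i(v)g_{t_{i+1}}(v)\le1+4/\delta$.
- **(T2)** Let $o(v)$ be a fixed minimizer of $g_{t_{i+1}}$ in the $\Pi_{i+1}$-cluster of $v$. Steps do not leave this cluster. Lemma 6(a) gives $R(v,o(v))\le16g_{t_{i+1}}(v)\le\Lambda/\rho_i(v)$.
- **(T3)** Ignoring deaths only increases edge weights, and it turns $\mathrm{All}(U)$ into $\rho_U-\rho_U(L+\rho_U)^{-1}\rho_U$. The quadratic form of this matrix at $y$ is $\min_z\big(z^\top Lz+\sum_{u\in U}\rho_i(u)(y_u-z_u)^2\big)\le y^\top Ly$. ∎

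### 3.4 Messages for a tame chain

We now give the construction for Lemma 4. Let $\rho_1<\dots<\rho_J$ denote the distinct rates of the given chain, so $J=O(\log N)$. *Level* $V_j$ is the set of nodes of rate $\rho_j$. For a large constant $C$, set
$$\kappa=\lceil\log^3N\rceil,\qquad\eta_1=\frac{\eta}{200\kappa J},\qquad P=\lceil C\Lambda\kappa^5J^4/\eta^2\rceil .$$

A node can afford to record the walks started at its own level or above, but not those started below. A walk that climbs to a higher level therefore continues along a segment stored for that level.

**Strands.** A *level-$j$ strand* with center $c\in V_j$ is sampled as follows. Draw an integer budget $b$ with $\Pr[b\ge m]=1/m$ for all $m\ge1$. Run two independent copies of the chain from $c$, called the left and right *arms*. An arm stops when it dies, upon arriving in $V_{>j}$, or just before its $(b+1)$-st visit to $V_j$, counting the start as the first visit. The strand is the reversed left arm followed by the right arm.

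The strand *offers* each of its sub-paths that contains the center position, starts in $V_j$, and has at most $b$ visits to $V_j$. A *bank* consists of $P$ independent strands for every center in $V$.

**Lemma 8.** *(a) Let $\omega$ start in $V_j$ and have all nodes, except possibly the last, in $V_{\le j}$. The level-$j$ strands of a bank offer $\omega$ exactly $P\,p(\omega)$ times in expectation.*

*(b) W.h.p., every $v\in V_{\le j}$ is visited $\tilde O(1)$ times by these strands.*

*Proof.* (a) Let $m(\omega)$ be the number of visits of $\omega$ to $V_j$. Each of them can be the center, and the budget suffices with probability $1/m(\omega)$. The center and $\omega^-$ have the same rate. By reversibility, the two arms trace $\omega$ with probability $p(\omega)$.

(b) The expected number of visits to $v$ by right arms is $P\sum_\omega p(\omega)/m(\omega)$, where the sum is over paths in $V_{\le j}$ from $V_j$ to $v$. Reverse these paths and use $\rho(v)\le\rho_j$. The expectation is then at most $P\,\mathbb E\sum_{m\le\ell}1/m$, where $\ell$ is the total number of visits made by the chain started at $v$. By (T1), $\mathbb E\ell\le n\Lambda$, so this is $O(P\log N)$. The same holds for left arms.

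By a Chernoff bound, w.h.p. $O(P\log N)$ strands visit $v$. By (T1) again,
$$\Pr[\text{the chain visits a given node more than }s\text{ times}]\le e^{-s/\Lambda}\tag{7}$$
for every start and every integer $s\ge0$. So w.h.p. each arm visits $v$ at most $\Lambda\kappa$ times. ∎

**Legs.** An *exit* from $a\in V_k$ is a path from $a$ that ends at its first visit to $V_{>k}$.

> **Algorithm 2: Moving particles through a bank.**
> 1. Each node $u$ releases $P$ particles, each of weight $\rho(u)/P$.
> 2. For stage $k=1,\dots,J-1$, and for each $a\in V_k$:
>    - Let $m_a$ be the number of exits from $a$ offered by the bank, with multiplicity.
>    - If $m_a=0$ or $m_a>(1+1/J)P$, discard the particles at $a$.
>    - Otherwise each particle at $a$ independently follows a uniformly random one of these exits, and multiplies its weight by $m_a/P$.

A particle from $u$ always has weight at most $3\rho(u)/P$. If it is in $V_j$ after stage $j-1$, its path so far, together with its current weight, is a *level-$j$ leg*. Legs from nodes of $V_j$ to level $j$ are trivial.

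**Messages.** The server draws three independent banks and runs Algorithm 2 independently on the first two. The message of $v$ has two parts.

1. It lists the visits to $v$ by strands whose level is at least that of $v$. Each entry gives the strand, its budget (capped at the number of its positions), and the position of the visit. It also gives the numbers of red steps and of visits to the strand's level between that position and the center.
2. It lists the legs from $v$. Each entry gives the weight, the last node $a$, the strand intervals used and their end nodes, and whether a red step occurs. It also includes a copy of part 1 of the message of $a$.

By Lemma 8(b), the messages w.h.p. have $\tilde O(1)$ bits. By (7), they are w.h.p. computed in polynomial time. If either bound is exceeded the server aborts, and we count this as a failure.

**Decoding.** Call a path *free* if no interior node lies in $S$. For $u\in S$, call the pair $(u,a)$, or a leg from $u$ to $a$, *open* if $a\notin S$ or $a=u$. Using legs that start in $S$, the device considers two kinds of weighted paths for each level $j$.

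- **Direct paths.** These are the nontrivial free level-$j$ legs of bank 1 that end in $S$, with their weights.
- **Joined paths.** Take open free level-$j$ legs from banks 1 and 2, with weights $z,z'$ and last nodes $a,a'$. Take a free path from $a$ to $a'$ offered by bank 3. Concatenate the first leg, this path, and the reversed second leg. The weight is $zz'/(2P\rho_j)$.

Each such path that contains a red step contributes an edge of its weight between its ends. Call the resulting graph $H_0$. The device can test freeness, because the interior of a path offered at level $k$ lies in $V_{\le k}$, and those nodes record their visits.

The graph $H_0$ may be dense, so we sparsify it without listing it. For a strand of bank 3, a left *item* is an open free leg of bank 1 together with a position on the left arm at which the leg can attach. We require that no visit to $S$ lies strictly between this position and the center. Right items are defined in the same way using bank 2. There are $\tilde O(|S|)$ items in total.

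A left item and a right item of the same strand form an edge exactly when three conditions hold:

- their counts of visits to $V_j$ together fit the budget;
- at least one of them involves a red step;
- if the center is in $S$, at least one of them is at the center.

The first is a threshold condition. Sorting and recursive halving therefore partition the edges into complete bipartite graphs with product weights, with each item in $\tilde O(1)$ of them.

In such a graph, an edge $xy$ has effective resistance $1/\deg x+1/\deg y-1/\Sigma$, where $\Sigma$ is the total edge weight. Sampling by upper bounds on effective resistance [19] can thus be done by choosing a uniform item and then a partner proportionally to weight. Taking $O(\eta^{-2}\log N)$ samples per item gives w.h.p. a $(1\pm\eta/4)$-spectral approximation. Identifying each item with the source of its leg preserves this guarantee. The sum $H$ of these sparsifiers is the output, and it is computed in time $\tilde O(|S|)$.

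### 3.5 Accuracy of the decoder

It remains to show that w.h.p. $L_{H_0}-\mathrm{Red}(S)$ lies within $\pm\frac\eta2L$.

We prove that the Laplacian of *all* direct and joined paths is w.h.p. within $\pm\frac\eta4L$ of the Laplacian of all free $S$-paths. The proof is valid for two meanings of "free": the one above, and the stricter one that also forbids red steps. Subtracting the two conclusions gives the claim. Fix either meaning.

Put
$$f_v=L^{+/2}(e_v-e_{o(v)}),\qquad D(u,v)=(f_u-f_v)(f_u-f_v)^\top,\qquad Q_j(u)=f_uf_u^\top+\frac{\Lambda}{\rho_j}I .$$
By (T2), $\|f_v\|^2\le\Lambda/\rho(v)$. If a path of positive probability joins $u$ and $v$, then $D(u,v)$ is the Laplacian of the edge $uv$ conjugated by $L^{+/2}$. So we need error bounds in operator norm.

A *$j$-ascent* is a path whose last node is in $V_j$ and whose other nodes are in $V_{<j}$. For $u\in S$ and $a\in V_j$, let $M_j(u,a)$ be the total $\pi$-weight of the free $j$-ascents from $u$ to $a$. Let $\tilde M_j(u,a)$ and $\tilde M'_j(u,a)$ be the total weights of the free legs from $u$ to $a$ in banks 1 and 2. Applying (T3) to $S\cup V_j$ gives
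$$\sum_{u,a}M_j(u,a)D(u,a)\preceq I.\tag{8}$$

A *run* from a node of $V_j$ follows the chain for as long as the path stays free and inside $V_{\le j}$. Let $\ell(a)$ count its visits to $a\in V_j$. For an array $M$ on $S\times V_j$, put
$$B(M)=\sum_{(u,a)\text{ open}}\ell(a)\,M(u,a)\,Q_j(u).$$
This matrix bounds the joint effect of all the legs that share one strand.

**Lemma 9.** *For each $j$ there is $q_j\le N^{O(j)}e^{-\kappa}$ with the following properties.*

*(a) Let $Z(u,a)$ be fixed PSD matrices with $Z(u,a)\preceq Q_j(u)$ and $\sum M_j(u,a)Z(u,a)\preceq I$. Then*
$$\Pr\Big[\big\|\textstyle\sum_{u,a}(\tilde M_j-M_j)(u,a)\,Z(u,a)\big\|>\eta_1\Big]\le q_j .$$

*(b) For $M\in\{M_j,\tilde M_j\}$ and an independent run from any node of $V_j$,*
$$\mathbb E\big[\|B(M)\|^2;\ \|B(M)\|>16\Lambda\kappa\big]\le q_j .$$

Since $J=O(\log N)$ and $\kappa\ge\log^3N$, every $q_j$ is $N^{-\omega(1)}$.

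*Proof.* We show that (a) at level $j$ implies (b) at level $j$, and that (b) at all lower levels implies (a) at level $j$. Each implication multiplies the error bound by $N^{O(1)}$, with an exponent independent of $j$, and adds $N^{O(1)}e^{-\kappa}$. For $j=1$, part (a) holds because $\tilde M_1=M_1$.

*From (a) to (b).* Let $\nu(a)$ be the sum of $M_j(u,a)$ over the $u$ for which $(u,a)$ is open. If $a\in S$, then $\nu(a)=\rho_j$, and a run makes at most two visits to $S$.

If $a\notin S$, then $\nu(a)/\rho_j$ is the probability that the chain from $a$ follows the reversal of a free ascent from $S$. In that event the run ends before its next visit to $V_j$. The sum of these stopping probabilities along a run therefore exceeds $\kappa+1$ with probability at most $e^{-\kappa}$. Together with (7), this shows that with probability at least $1-(n+1)e^{-\kappa}$,
$$\max_a\ell(a)\le\Lambda\kappa,\qquad\sum_a\ell(a)\nu(a)\le2\kappa\rho_j .$$

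Fix such a run. We have $Q_j(u)\preceq2D(u,a)+3(\Lambda/\rho_j)I$ for $a\in V_j$. So (8) gives $B(M_j)\preceq8\Lambda\kappa I$. Apply (a) with $Z(u,a)=\ell(a)Q_j(u)/(8\Lambda\kappa)$ on open pairs and $Z=0$ elsewhere. This gives $B(\tilde M_j)\preceq16\Lambda\kappa I$, except with the failure probability in (a).

Finally, $\|B(M)\|\le N^{O(1)}\max_a\ell(a)$ always holds. The exponential tail (7) turns the probability bound into the moment bound (b).

*From (b) at lower levels to (a).* Extend $Z$ to all nodes $a$. If $a\in V_{<j}$ and $(u,a)$ is open, put
$$Z(u,a)=\sum_{\text{free }j\text{-ascents }\omega\text{ from }a}p(\omega)\,Z(u,\omega^+).$$
For all other pairs with $a\notin V_j$, put $Z(u,a)=0$. Distinct $j$-ascents from $a$ are disjoint events, so $Z(u,a)\preceq Q_j(u)\preceq Q_k(u)$ for all $k\le j$. For open $(u,a)$ with $a\in V_{<j}$, splitting an ascent at its first exit gives
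$$Z(u,a)=\sum_{\text{free exits }\omega\text{ from }a}p(\omega)\,Z(u,\omega^+).\tag{9}$$

After stage $k$, consider the particles from $S$ whose paths are free. Let $\Psi_k$ be the sum, over these particles, of the weight times $Z(\text{source},\text{position})$. Then $\Psi_0=\sum M_jZ$ and $\Psi_{j-1}=\sum\tilde M_jZ$. Put $\xi=\eta_1/(2J)$. It suffices to bound, for each $k<j$, the probability that $\|\Psi_{k-1}\|\le2$ but $\|\Psi_k-\Psi_{k-1}\|>2\xi$.

Condition on the stages before $k$. They are independent of the level-$k$ strands. To each level-$k$ strand assign the matrix
$$Y=\frac1P\sum_{\text{free exits }\omega\text{ it offers}}\ \sum_{u:\,(u,\omega^-)\text{ open}}\tilde M_k(u,\omega^-)\,Z(u,\omega^+).$$
By Lemma 8(a) and (9), $\sum\mathbb EY$ is the part of $\Psi_{k-1}$ due to the particles in $V_k$.

Each position of the left arm starts at most one offered exit. If that exit is free, the position lies on the run generated by the same steps as the left arm. Hence $Y\preceq B(\tilde M_k)/P$. Apply Lemma 5 with $r=16\Lambda\kappa/P$. By (b), the average of its parameter $q$ over the conditioning is at most $nq_k$. So $\sum Y$ is within $\xi$ of its mean, except with probability $N^{O(1)}(q_k+e^{-\kappa})$.

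Next, $\mathbb Em_a\le P$, and a strand contributes to $m_a$ at most the number of visits of its left arm to $a$. By (7) and Lemma 5 in dimension one, all $m_a$ are at most $(1+1/J)P$, except with probability $N^{O(1)}e^{-\kappa}$.

Fix strands for which both conclusions hold. The particles in $V_k$ now move independently, and their new contributions have total mean exactly $\sum Y$. Each contribution has norm at most $(3\rho(u)/P)\|Q_j(u)\|\le6\Lambda/P$, because $\rho(u)\le\rho_j$. By Lemma 5, their sum is within $\xi$ of $\sum Y$, except with probability $2ne^{-\kappa}$. The other particles do not move in stage $k$. ∎

*Proof of Lemma 4.* Classify the free $S$-paths by the highest level $j$ that they visit.

Suppose first that the only visit to $V_j$ is an endpoint. Then the path is a $j$-ascent or the reversal of one. These paths contribute $\sum_{u,\,a\in S}M_j(u,a)D(u,a)$, and the direct paths contribute the same sum with $\tilde M_j$. Since $\frac12D(u,a)\preceq Q_j(u)$, inequality (8) and Lemma 9(a) bound the difference by $2\eta_1$ w.h.p.

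Cut every other path at its first and last visits to $V_j$. This writes it uniquely as an open free ascent, a free path in $V_{\le j}$, and a reversed open free ascent. Conversely, every such triple is a path of this class or a trivial path, and trivial paths contribute zero.

Let $\Gamma(a,a')=\mathbb E\,\ell(a')$ for a run from $a$. This is the total probability of the free paths from $a$ to $a'$ in $V_{\le j}$, so it is symmetric. The second class contributes $\Phi(M_j,M_j)\preceq I$, where $\Phi$ is the symmetric bilinear map
$$\Phi(M,M')=\frac1{2\rho_j}\sum_{(u,a),(v,a')\text{ open}}M(u,a)\,\Gamma(a,a')\,M'(v,a')\,D(u,v).$$
We replace its three factors by their samples, one at a time.

By Lemma 9(b) and Markov's inequality, w.h.p. the mean of $B(M)$ over the run has norm at most $17\Lambda\kappa$, for every start $a$ and both $M\in\{M_j,\tilde M_j\}$. Summing over open $(v,a')$, this gives
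$$\sum\Gamma(a,a')M(v,a')\le17\kappa\rho_j,\qquad\sum\Gamma(a,a')M(v,a')f_vf_v^\top\preceq17\Lambda\kappa I .$$
Since $D(u,v)\preceq2f_uf_u^\top+2f_vf_v^\top$, the coefficient of entry $(u,a)$ in the linear map $\Phi(\cdot,M)$ is at most $17\kappa\,Q_j(u)$.

Apply Lemma 9(a) to these coefficients divided by $17\kappa$. First take $M=M_j$ and use bank 1. This shows in particular that $\Phi(M_j,\tilde M_j)\preceq2I$. Then fix $M=\tilde M_j$ and use bank 2. W.h.p.,
$$\|\Phi(\tilde M_j,\tilde M_j')-\Phi(M_j,M_j)\|\le34\kappa\eta_1 .$$

Finally, condition on both sets of legs. By Lemma 8(a), the joined paths have mean $\Phi(\tilde M_j,\tilde M_j')$, and the strands of bank 3 contribute independently. Let $B$ and $B'$ be the matrices $B(\tilde M_j)$ and $B(\tilde M'_j)$ for the runs along the left and right arms of one strand. We have $\sum_{\text{open}}\ell(a)\tilde M_j(u,a)\le\rho_j\|B\|/\Lambda$, and likewise for $B'$. The same bound on $D(u,v)$ then shows that the strand contributes a matrix of norm at most
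$$\frac{2\|B\|\,\|B'\|}{P\Lambda}\le\frac{2\max\{\|B\|,\|B'\|\}^2}{P\Lambda}.$$
Lemma 5 with $r=512\Lambda\kappa^2/P$, together with Lemma 9(b), bounds the deviation by $\eta_1$ w.h.p.

Summed over the levels, the error is at most $37\kappa J\eta_1\le\eta/4$ for each meaning of "free". Thus $L_{H_0}$ is within $\pm\frac\eta2L$ of $\mathrm{Red}(S)$. In particular $L_{H_0}\preceq2L$, so sparsification adds at most $\pm\frac\eta2L$. ∎

### 3.6 Hardness results

Both the exchange between contacts and the polynomial dependence on $1/\varepsilon$ are necessary. These two facts follow quickly from known lower bounds.

**Theorem 10.** *Consider schemes with the accuracy of Theorem 1 and success probability $3/4$, on unweighted graphs.*

*(a) If user $u$ sees only $\sigma_u$, then messages need $\Omega(n)$ bits, even for $|S_u|=2$.*

*(b) In the on-device model, messages need $\Omega(\varepsilon^{-2})$ bits whenever $\varepsilon>n^{-1/2}$.*

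*Proof.* (a) Take a path of length $9$ from $u$ to a node $z$. Attach each other node $v_i$ to $u$ or to $z$, according to the $i$-th bit of a string. Then $\mathrm{SC}(\{u,v_i\})$ is one edge of weight $1$ or $1/10$. So $\sigma_u$ solves the indexing problem, which needs $\Omega(n)$ bits [14].

(b) With $S=V$, the $n$ messages together approximate all cuts of $G$. Any such sketch needs $\Omega(n/\varepsilon^2)$ bits [1]. ∎

## 4 RELATED WORK

**Public-private models.** Chierichetti et al. [5] introduced the centralized public-private model, and Epasto, Esfandiari and Mirrokni [9] introduced its on-device version. An on-device algorithm is a labeling scheme whose queries are sets of nodes. Peleg [17] studied such schemes for Steiner tree weight. For shortest-path distances, no analogue of Theorem 1 is possible: stretch below three needs $\Omega(n^2)$ bits in total [21].

**Spectral vertex sparsifiers.** When $S$ is known in advance, a sparse approximation of $\mathrm{SC}(S)$ can be computed in nearly linear time in the size of $G$ [8]; see also [15]. Durfee et al. [7] maintain Schur complements by storing random walks and cutting them at new terminals, which is our starting point. Later work on dynamic effective resistances includes [4, 11].

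A recent incremental algorithm [12] adds auxiliary terminals to make Schur complements robust. It processes $O(m)$ insertions and queries in total time $O(m\cdot(1/\varepsilon)^{O(\sqrt{\log n}\log\log n)})$. These data structures are centralized, and their preprocessing is faster than ours. Theorem 1 has polylogarithmic cost per terminal for constant $\varepsilon$, and it reads only the terminals' own messages.

**Techniques.** The family $L+I/t$ is used for iterative sparsification in [13]. Stitching precomputed walk segments appears in [6], and coalescing walks are used for compact indexing in [10]. Joining paths sampled from both ends is a standard idea in light transport [23]. We also rely on random partitions [2, 3], the Lyons–Zheng decomposition [16], and matrix concentration [19, 22]. The new ingredients are the reduction to tame chains and the spectral analysis of shared strands.

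## 5 CONCLUSIONS

For undirected graphs with polynomially bounded integer weights, messages of $\mathrm{poly}(\varepsilon^{-1}\log n)$ bits let any fixed set of users recover a spectral approximation of its Schur complement with high probability.

The result is theoretical: the exponents hidden in $\tilde O(\cdot)$ are large, and we have not optimized them. It does not cover sets chosen after the messages are seen, deletions of public edges, or queries about nodes whose messages the device does not hold. Natural next questions are whether one assignment of messages can serve all sets $S$ simultaneously, and whether the preprocessing can run in nearly linear time.
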